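\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Global fluid limits and total variation cutoff for the Zig-Zag algorithm in large-sample Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
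\maketitle

\begin{abstract}
The Zig-Zag process can target a Bayesian posterior exactly while reading only a few observations per event. Agrawal, Bierkens and Roberts proved that, as the number $n$ of observations grows, its trajectories follow an ODE until the limiting switching rates of some coordinate vanish. We remove this stopping time. The limit solves a differential inclusion, whose solution is unique under a local regularity condition and whose velocity solves a box-constrained quadratic program. For the canonical process, this rule had been proved only under diagonal dominance. For the canonical process and for vanilla subsampling, we bound the error by $O(\sqrt{\log n/n})$ uniformly over polynomially long times, and this order is attained in the canonical case. We then prove that, from a fixed point in the basin of the mode, the sampler has a cutoff in total variation. With exact gradients or accurate control variates, the cutoff occurs at the finite time at which the fluid path reaches the mode. With vanilla subsampling, it occurs at an explicit multiple of $\log n$, and we identify its profile.
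\end{abstract}

\section{Introduction}

The Zig-Zag sampler \cite{BFR} moves along straight lines and reverses one component of its velocity at a time. Its invariant law is unchanged when the gradient of the log-likelihood is replaced by an unbiased estimate from a subsample. This gives three algorithms: the canonical process (ZZ), the process with vanilla subsampling (ZZ-SS), and the process with control variates (ZZ-CV). Subsampling makes each event cheap but adds reversals, so the three must be compared through the time they need to reach the posterior.

Agrawal, Bierkens and Roberts \cite{ABR} began this comparison in the regime where the dimension $d$ is fixed and the number of observations $n$ tends to infinity; see also the survey \cite{Bsurvey}. Their Theorem~3.4 shows that a trajectory started away from the mode converges to the solution of an ODE. It gives no rate, and it ends when both limiting switching rates of some coordinate vanish. For ZZ this happens as soon as one partial derivative of the Kullback--Leibler (KL) divergence is zero, which for $d\ge2$ can be far from the mode. The same paper finds scaling limits within distance $O(n^{-1/2})$ of the mode. From these it deduces mixing bounds in the bounded Lipschitz metric, averaged over a stationary start \cite[Corollaries~4.5 and 4.10]{ABR}. The passage between the two phases is treated heuristically, in one dimension \cite[Section~5.4]{ABR}.

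The closest later work is by Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR}. For ZZ with a convex potential, they propose that a box-constrained quadratic program selects the direction of motion where partial derivatives vanish. They prove this under a diagonal dominance condition on the Hessian and derive it formally otherwise. In another direction, hypocoercivity gives mixing bounds that are explicit in the dimension \cite{LW,LL1,LL2}. Those bounds concern exact gradients and initial laws of finite divergence from the target, and they do not identify the leading constant of the mixing time.

\subsection{Contributions and summary of the results}

We follow each sampler from a fixed starting point all the way to equilibrium.

\emph{A global fluid limit.} Under the assumptions of \cite[Theorem~3.4]{ABR}, every limit of the trajectories solves a differential inclusion for all time (Theorem~\ref{thm:fluid}). The solution is unique as long as it passes through regular points, and the quadratic program gives its velocity. For ZZ, every point at which the Hessian is positive definite is regular. This proves the rule of \cite{ABKR} without diagonal dominance.

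\emph{Rates.} For ZZ and ZZ-SS, the error of the fluid approximation is $O_\Prob(\sqrt{\log n/n})$ on $[0,n^k]$, for every $k$. For ZZ this order cannot be improved (Theorem~\ref{thm:rate}).

\emph{Cutoff.} For all three samplers, the total variation distance to equilibrium drops from $1$ to $0$ at a time determined by the fluid path (Theorems~\ref{thm:ballistic} and \ref{thm:diffusive}). Convexity is not required. Table~\ref{tab} collects the conclusions.

\begin{table}[ht]
\centering
\caption{Behaviour from a fixed admissible starting point. The constants $\tau$ and $\theta$ are defined in Proposition~\ref{prop:path}. The entries $O(n^{-\kappa})$ require \eqref{eq:ND}.}
\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Algorithm & fluid error on $[0,n^k]$ & mixing time & cutoff window\\
\hline
ZZ & $O(\sqrt{\log n/n})$, sharp & $\tau$ & $O(\sqrt{\log n/n})$\\
ZZ-SS & $O(\sqrt{\log n/n})$ & $(\log n)/(2\theta)$ & $1$, explicit profile\\
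ZZ-CV & $o(1)$, or $O(n^{-\kappa})$ & $\tau$ & $o(1)$, or $O(n^{-\kappa})$\\
\hline
\end{tabular}
\end{table}

Several ideas come from earlier work. The canonical inclusion is the sign gradient flow of optimization, for which finite-time convergence and sliding motion are known \cite{Cortes,LMHG}. Our stability estimate adapts the method of Dupuis and Ishii \cite{DI} for the Skorokhod problem. For a constant Hessian, an estimate of this type is proved in \cite{STG}. The velocity corrector in Lemma~\ref{lem:corrector} is that of \cite{BD,ABR}. Our Lyapunov function has the general form used in \cite{BRZ}, with a different correction that tolerates large excess switching rates. The cutoff for ZZ-SS parallels the result of Barrera and Jara \cite{BJ} for diffusions with small noise.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:fluid} treats the fluid limit and Section~\ref{sec:cutoff} the cutoff. Examples and a discussion follow in Sections~\ref{sec:examples} and \ref{sec:discussion}. The proofs are in the appendices.

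\section{The Zig-Zag process for Bayesian inference with i.i.d.\ data}
\label{sec:setup}

\subsection{Subsampling schemes}

Let $Y,Y_1,Y_2,\dots$ be i.i.d., and let $\{f(\cdot\,;x):x\in\R^d\}$ be a possibly misspecified model. Put
\[
S(x,y)=-\nabla_x\log f(y;x),\qquad U_n(x)=-\sum_{j=1}^n\log f(Y_j;x),\qquad g^n=n^{-1}\nabla U_n .
\]
As in \cite{ABR}, the prior is flat, so the posterior is $\Pi^n(dx)\propto e^{-U_n(x)}dx$. Let $J$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $m(n)$, and let $X_n^*$ be a reference point, which may depend on the data. The three schemes estimate $g^n(x)$ by
\[
\zeta^n(x)=\begin{cases}
g^n(x) & \text{(ZZ)},\\
m(n)^{-1}\sum_{j\in J}S(x,Y_j) & \text{(ZZ-SS)},\\
m(n)^{-1}\sum_{j\in J}\{S(x,Y_j)-S(X_n^*,Y_j)\}+g^n(X_n^*) & \text{(ZZ-CV)}.
\end{cases}
\]
The process $Z^n=(X^n,V^n)$ takes values in $\R^d\times\{-1,1\}^d$. It satisfies $\dot X^n=V^n$, and the $i$th component of $V^n$ changes sign at rate
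\begin{equation}\label{eq:rates}
\lambda_i^n(x,v)=n\,\E_J(v_i\zeta_i^n(x))_+=\frac n2\{q_i^n(x)+v_ig_i^n(x)\},\qquad q_i^n(x):=\E_J|\zeta_i^n(x)|\ge|g_i^n(x)|.
\end{equation}
When $\Pi^n$ is proper, $\mu_n=\Pi^n\otimes\Unif\{-1,1\}^d$ is invariant \cite{BFR}.

\subsection{Notation and assumptions}

We write $\Prob_n$ and $\E_n$ for probability and expectation given the data and the reference points, and $\Prob$ for the joint law. The Euclidean norm is $|\cdot|$, and $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$. Initial velocities are arbitrary throughout. We set
\[
\eps_n=\sqrt{(\log n)/n}.
\]
The first assumption is implied by the hypotheses of \cite[Theorem~3.4]{ABR}.

\begin{assum}\label{ass:basic}
The function $\log f(y;\cdot)$ is $C^3$, with third derivatives bounded uniformly in $(x,y)$. The variables $|S(0,Y)|$ and $\|\nabla S(0,Y)\|$ are integrable. Further, $m(n)\to m\in\mathbb N\cup\{\infty\}$, and $X_n^*\to X^*$ almost surely.
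\end{assum}

Let $K(x)=\E[\log f(Y;0)-\log f(Y;x)]$, which is the KL divergence up to a constant. Put $g=\nabla K$ and $H=\nabla^2K$. For ZZ, and whenever $m=\infty$, set $q_i=|g_i|$. For finite $m$, set
\[
q_i(x)=\E\Big|\frac1m\sum_{j=1}^mS_i(x,Y_j)\Big|\quad\text{or}\quad
q_i(x)=\E\Big|\frac1m\sum_{j=1}^m\{S_i(x,Y_j)-S_i(X^*,Y_j)\}+g_i(X^*)\Big|
\]
for ZZ-SS and ZZ-CV respectively, with $X^*$ held fixed in the expectation. In every case $q_i$ is locally Lipschitz and $q_i\ge|g_i|$. Where the denominators are positive, write $b_i=-g_i/q_i$ and $b_i^n=-g_i^n/q_i^n$.

The next assumption is used for rates of convergence.

\begin{assum}\label{ass:mode}
The variables $|S(0,Y)|$ and $\|\nabla S(0,Y)\|$ are square integrable. There is a point $x_0$ such that $g(x_0)=0$ and $H_0=H(x_0)$ is positive definite. For ZZ-SS, $m<\infty$. For ZZ-CV, $X_n^*-x_0=O_\Prob(n^{-1/2})$.
\end{assum}

For large $n$, the function $g^n$ then has a unique zero $\hat x_n$ near $x_0$ (Lemma~\ref{lem:rates}). We use the local coordinate $\xi=\sqrt n(x-\hat x_n)$. The last assumption is needed only for the cutoff theorems.

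\begin{assum}[Bernstein--von Mises]\label{ass:bvm}
With probability tending to one, $\Pi^n$ is proper. The total variation distance between the law of $\xi$ under $\Pi^n$ and $\N(0,H_0^{-1})$ tends to zero in probability.
\end{assum}

\section{Global fluid limits in the transient phase}
\label{sec:fluid}

\subsection{The limiting dynamics}

The ODE of \cite{ABR} is $\dot\phi=b(\phi)$. Clearing its denominators gives an equation that makes sense everywhere.

\begin{defi}
For $z\in\R^d$, let
\[
\mathcal W(z)=\{w\in[-1,1]^d: q_i(z)w_i=-g_i(z)\text{ for all }i\},\qquad I(z)=\{i:q_i(z)=0\}.
\]
A \emph{fluid path} is a Lipschitz map $\phi:[0,\infty)\to\R^d$ with $\dot\phi(t)\in\mathcal W(\phi(t))$ for almost every $t$. The set of fluid paths with $\phi(0)=x$ is denoted by $\mathcal F(x)$. A point $z$ is \emph{regular} if at least one of the following holds.
\begin{enumerate}
\item[(R1)] For each $i\in I(z)$, we have $q_i=|g_i|$ near $z$. Moreover, $(H_{ij}(z))_{i,j\in I(z)}$ is positive definite.
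\item[(R2)] We have $g(z)=0$, and $H(z)$ is positive definite.
\end{enumerate}
\end{defi}

Condition (R1) holds vacuously when $I(z)$ is empty. These are exactly the points covered by \cite[Theorem~3.4]{ABR}.

\begin{theorem}\label{thm:fluid}
Suppose Assumption~\ref{ass:basic} holds. For each scheme, the following statements hold almost surely, for all $x\in\R^d$ and $T<\infty$.
\begin{enumerate}
\item[(i)] The set $\mathcal F(x)$ is nonempty. If $X_0^n\to x$ in $\Prob_n$-probability, then
\[
\inf_{\phi\in\mathcal F(x)}\ \sup_{t\le T}|X_t^n-\phi(t)|\longrightarrow0\quad\text{in $\Prob_n$-probability}.
\]
\item[(ii)] If $\phi\in\mathcal F(x)$ and $\phi(t)$ is regular for all $t<T$, then every element of $\mathcal F(x)$ equals $\phi$ on $[0,T]$. In that case, the process in (i) converges to $\phi$ uniformly on $[0,T]$ in $\Prob_n$-probability.
\item[(iii)] If $\phi$ is a fluid path and $z=\phi(t)$ is regular, then $\phi$ has a right derivative at $t$, which is the unique solution of
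\begin{equation}\label{eq:QP}
\min\{w^\top H(z)w: w\in\mathcal W(z)\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fluid}.
\end{proof}

\begin{remark}
For ZZ, or when $m=\infty$, all points are regular if $H$ is positive definite everywhere. The limit is then identified for all time. The proof of (i) uses only continuity and locally uniform convergence of $(g^n,q^n)$, and the proofs of (ii) and (iii) are local. They therefore apply also to the targets $e^{-U/\eps}$ of \cite{ABKR}, up to the arrival at the minimizer of $U$.
\end{remark}

\begin{remark}
Some condition is needed in (ii). Consider ZZ with $d=1$, and let $x$ be a nondegenerate local maximum of $K$. Then the constant path and both paths $x\pm t$ solve the inclusion for small $t$.
\end{remark}

\subsection{Rates of convergence}

Suppose now that Assumption~\ref{ass:mode} also holds. Call $x\ne x_0$ \emph{admissible} if some $\phi\in\mathcal F(x)$ visits only regular points and converges to $x_0$. For ZZ-SS, we also require every $q_i$ to be positive on the closure of the range of $\phi$, and we put
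\[
Q=\operatorname{diag}(q_1(x_0),\dots,q_d(x_0)),\qquad B=Q^{-1}H_0 .
\]
The matrix $B$ is diagonalizable with positive eigenvalues. By Theorem~\ref{thm:fluid}, the fluid path from an admissible point is unique.

\begin{propo}\label{prop:path}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:mode} hold.
\begin{enumerate}
\item[(i)] Let $H$ be positive definite everywhere. Then every $x\neq x_0$ is admissible for ZZ. The same holds for ZZ-SS if all $q_i$ are positive on $\R^d$, and for ZZ-CV if they are positive on $\R^d\setminus\{x_0\}$.
\item[(ii)] If $x$ is admissible for ZZ or ZZ-CV, then $\tau=\inf\{t:\phi(t)=x_0\}$ is finite, and $\phi=x_0$ from then on. There is $c>0$ such that $|\phi(t)-x_0|\ge c(\tau-t)$ for $t\le\tau$.
\item[(iii)] If $x$ is admissible for ZZ-SS, there are $\theta>0$ and $u\ne0$ with $Bu=\theta u$ such that $e^{\theta t}(\phi(t)-x_0)\to u$ as $t\to\infty$.
\end{enumerate}
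\end{propo}
\begin{proof}
See Appendix~\ref{app:path}.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:mode} hold, and let $X_0^n=x$ be admissible. There is a deterministic sequence $\delta_n\to0$, with $\delta_n\ge\eps_n$ for large $n$, such that for every $k>0$,
\[
\sup_{0\le t\le n^k}|X_t^n-\phi(t)|=O_\Prob(\delta_n).
\]
\begin{enumerate}
\item[(i)] For ZZ and ZZ-SS, one can take $\delta_n=\eps_n$.
\item[(ii)] For ZZ-CV, one can take $\delta_n=n^{-\kappa}$ for some $\kappa>0$, provided that
\begin{equation}\label{eq:ND}
m<\infty\quad\text{and}\quad\inf_{t<\tau}\ \min_i\frac{q_i(\phi(t))}{|\phi(t)-x_0|}>0 .
\end{equation}
\item[(iii)] For ZZ and ZZ-CV, there is $c>0$ such that $\Prob(\sup_{t\le\tau+1}|X_t^n-\phi(t)|\ge c\eps_n)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{From the transient to the stationary phase}
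\label{sec:cutoff}

Let $X_0^n=x$, and define
\[
\mathsf D_n(t)=\|\Prob_n(Z_t^n\in\cdot)-\mu_n\|_\TV .
\]
This is a function of the data and the reference point. It is nonincreasing in $t$.

\subsection{Canonical Zig-Zag and Zig-Zag with control variates}

For these two schemes, the sampler mixes as soon as its fluid path arrives at the mode.

\begin{theorem}\label{thm:ballistic}
Suppose Assumptions~\ref{ass:basic}--\ref{ass:bvm} hold and $x$ is admissible for ZZ or ZZ-CV. Let $\tau$ and $\delta_n$ be as in Proposition~\ref{prop:path} and Theorem~\ref{thm:rate}. If $s_n\to\infty$ and $s_n\delta_n\to0$, then
\[
\mathsf D_n(\tau-s_n\delta_n)\to1\qquad\text{and}\qquad\mathsf D_n(\tau+s_n\delta_n)\to0
\]
in probability. In particular, for every $\eta\in(0,1)$, the mixing time $\inf\{t:\mathsf D_n(t)\le\eta\}$ converges to $\tau$ in probability.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ballistic}.
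\end{proof}

\subsection{Zig-Zag with vanilla subsampling}

Here the fluid path approaches the mode exponentially fast and never reaches it. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:diffusive}
Suppose Assumptions~\ref{ass:basic}--\ref{ass:bvm} hold and $x$ is admissible for ZZ-SS. Let $\theta$ and $u$ be as in Proposition~\ref{prop:path}, and put $t_n=(\log n)/(2\theta)$. For every $s\in\R$,
\[
\mathsf D_n(t_n+s)\longrightarrow2\Phi\Big(\tfrac12e^{-\theta s}\sqrt{u^\top H_0u}\Big)-1\quad\text{in probability}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diffusive}.
\end{proof}

\subsection{Computational cost}

Let $\mathsf N_n$ be the number of velocity switches up to the cutoff time, which is $\tau$ or $t_n$ according to the scheme.

\begin{corollary}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:rate}, $\mathsf N_n=O_\Prob(\sqrt{n\log n})$ for ZZ. For ZZ-CV and ZZ-SS respectively, we have in probability
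\[
\frac{\mathsf N_n}{n}\to\frac12\Big\{\int_0^\tau\sum_iq_i(\phi(t))\,dt-K(x)+K(x_0)\Big\},\qquad
\frac{\mathsf N_n}{n\log n}\to\frac1{4\theta}\sum_iq_i(x_0).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

An event of ZZ reads $n$ observations, whereas an event of a subsampled scheme reads $m(n)$. Suppose $m$ is finite and the number of thinning proposals is of the same order as the number of switches. Burn-in then costs $O(n^{3/2}\sqrt{\log n})$ for ZZ, $\Theta(n\log n)$ for ZZ-SS and $O(n)$ for ZZ-CV.

\section{Examples}
\label{sec:examples}

\subsection{A correlated Gaussian model}

Take the model $\N(x,H^{-1})$ with true parameter $x_0=0$ and
\[
H=\begin{pmatrix}1&2\\2&5\end{pmatrix}.
\]
This matrix is not diagonally dominant. We have $g(x)=Hx$, and ZZ-CV coincides with ZZ. Start at $x=(-5,3)$, where $g=(1,5)$.

The path has velocity $(-1,-1)$ until $g_1$ vanishes at time $1/3$, which is where \cite[Theorem~3.4]{ABR} ends. By \eqref{eq:QP}, it then crosses the line $\{g_1=0\}$ and moves with velocity $(1,-1)$. At time $11/9$ it meets the line $\{g_2=0\}$ at $(-40/9,16/9)$, and it slides along this line to the origin with velocity $(1,-2/5)$. The total variation mixing time is therefore $17/3+O_\Prob(\sqrt{\log n/n})$.

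\subsection{Bayesian logistic regression}

Consider a well-specified logistic model with link $p(a)=(1+e^{-a})^{-1}$. Suppose the covariate vector $W$ is bounded and has a density. Let $m=1$, and use the maximum likelihood estimator as reference point. Then $H$ is positive definite everywhere, and Assumptions~\ref{ass:basic}--\ref{ass:bvm} hold. The last of them follows from a quadratic expansion of $U_n$ and its convexity.

For ZZ-SS, every $q_i$ is positive because $0<p<1$. For ZZ-CV, on each bounded set,
\[
q_i(x)=\E\big[|W_i|\,|p(W\cdot x)-p(W\cdot x_0)|\big]\ge c\,\E\big[|W_i|\,|W\cdot(x-x_0)|\big],
\]
and the last expectation is a norm of $x-x_0$. Thus every $x\ne x_0$ is admissible for all three schemes, and \eqref{eq:ND} holds.

\section{Discussion}
\label{sec:discussion}

Once it is continued through the sets where switching rates vanish, the fluid path determines the mixing time of all three samplers to leading order. For ZZ and ZZ-CV, this time can be computed by integrating \eqref{eq:QP}. For ZZ-SS, gradient noise persists at the mode and causes a delay of order $\log n$.

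Some questions remain. At a nonregular point, Theorem~\ref{thm:fluid} does not say which fluid path is selected. The windows in Theorem~\ref{thm:ballistic} are only upper bounds, and we have not optimized the exponent $\kappa$ for ZZ-CV. Finally, all our constants depend on the dimension.

\appendix

\section{Asymptotic switching rates}

\begin{lemma}\label{lem:rates}
Let $\mathsf B$ be a closed ball, and suppose Assumption~\ref{ass:basic} holds.
\begin{enumerate}
\item[(i)] There is a constant $L$ such that, almost surely, $g_i^n$ and $q_i^n$ are $L$-Lipschitz on $\mathsf B$ for large $n$. Almost surely, $(g^n,\nabla g^n,q^n)\to(g,H,q)$ uniformly on $\mathsf B$.
\item[(ii)] Under Assumption~\ref{ass:mode}, $\sup_{\mathsf B}|g^n-g|$ and $|\hat x_n-x_0|$ are $O_\Prob(n^{-1/2})$. So is $\sup_{\mathsf B}|q^n-q|$ if $m<\infty$, and so is $|q^n(\hat x_n)|$ for ZZ and ZZ-CV.
\end{enumerate}
\end{lemma}

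\begin{proof}
Part (i) is essentially \cite[Proposition~3.2]{ABR}; we include the argument. On a bounded set, $S(\cdot,y)$ has Lipschitz constant at most $\|\nabla S(0,y)\|+C$, and $\nabla S(\cdot,y)$ has Lipschitz constant $C$. The strong law gives $L$. It also gives the convergence of $g^n$ and $\nabla g^n$, first on a countable dense set and then uniformly.

We treat $q^n$ for ZZ-CV. For ZZ-SS, omit the terms in $r$ and $a$. Define
\[
\Psi_{n,k}(x,r,a)=\binom nk^{-1}\sum_{|J|=k}\Big|\frac1k\sum_{j\in J}\{S_i(x,Y_j)-S_i(r,Y_j)\}+a\Big| ,
\]
so that $q_i^n(x)=\Psi_{n,m(n)}(x,X_n^*,g_i^n(X_n^*))$. For fixed $k$, these are locally equi-Lipschitz $U$-statistics with integrable kernels. By the strong law for $U$-statistics \cite{Lee}, they converge almost surely and locally uniformly to their mean $\Psi_k$. This settles the case $m<\infty$. If $m=\infty$, Jensen's inequality gives
\[
|g_i^n(x)|\le q_i^n(x)\le\Psi_{n,k}(x,X_n^*,g_i^n(X_n^*))\quad\text{when }m(n)\ge k.
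\]
The law of large numbers in $L^1$ gives $\Psi_k(x,r,g_i(r))\to|g_i(x)|$ as $k\to\infty$. Hence $q_i^n\to|g_i|$ pointwise, and so uniformly on $\mathsf B$.

For (ii), consider a class of functions indexed by a bounded Euclidean set, with square integrable envelope and Lipschitz constant. The expected supremum of its centred empirical means is $O(n^{-1/2})$ \cite[Example~19.7 and Corollary~19.35]{vdV}. This applies to $g^n$. It also applies to $\Psi_{n,m}$, which is an average, over permutations of the data, of empirical means of $\lfloor n/m\rfloor$ independent terms. Since $X_n^*-x_0=O_\Prob(n^{-1/2})$, the bound on $q^n-q$ follows.

By (i), $U_n/n$ is uniformly strongly convex on a fixed ball around $x_0$ for large $n$, and $g^n(x_0)\to0$. Hence $g^n$ has a unique zero in this ball, and $|\hat x_n-x_0|\le C|g^n(x_0)|$. Finally, $q^n(\hat x_n)=0$ for ZZ. For ZZ-CV, we have $q_i^n(X_n^*)=|g_i^n(X_n^*)|$, and therefore $q_i^n(\hat x_n)\le C|X_n^*-\hat x_n|$.
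\end{proof}

From now on we omit the superscript $n$ on the process. The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences. Let $v^{(i)}$ denote $v$ with its $i$th sign reversed. The generator is
\[
\Lc F(x,v)=v\cdot\nabla F(x,v)+\sum_i\lambda_i^n(x,v)\{F(x,v^{(i)})-F(x,v)\}.
\]
Dynkin's formula holds for $F$ locally Lipschitz in $x$, with the first term read as the derivative along the path \cite[Theorem~26.14]{Davis}. In particular, by \eqref{eq:rates},
\begin{equation}\label{eq:M}
M_{t,i}=V_{t,i}-V_{0,i}+n\int_0^t\{q_i^n(X_s)V_{s,i}+g_i^n(X_s)\}\,ds
\end{equation}
defines orthogonal local martingales with $d\langle M_i\rangle_t=4\lambda_i^n(Z_t)\,dt$.

\section{The global fluid limit}
\label{app:fluid}

\subsection{Technical results}

The drift is discontinuous, so we need a way of measuring distance that is adapted to its jumps.

\begin{lemma}\label{lem:gauge}
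Let $A$ be a positive definite $d\times d$ matrix. There are $c_A>0$ and finitely many quadratic forms $G_\Lambda$ such that $G=\max_\Lambda G_\Lambda$ has the following properties.
\begin{enumerate}
\item[(i)] We have $c|y|^2\le G(y)\le C|y|^2$ for all $y$.
\item[(ii)] If $G_\Lambda(y)=G(y)$ and $\partial_iG_\Lambda(y)\ne0$, then $(Ay)_i$ has the sign of $\partial_iG_\Lambda(y)$, and $|(Ay)_i|\ge c_A|y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Scale $A$ so that its eigenvalues lie in $[1,\chi]$, and write $\|y\|^2=y^\top Ay$. For $\Lambda\subseteq\{1,\dots,d\}$, let $E_\Lambda$ be the span of the coordinate vectors indexed by $\Lambda$. Let $P_\Lambda$ be the $A$-orthogonal projection onto the $A$-orthogonal complement of $E_\Lambda$. Put $a_0=0$ and $a_k=(9\chi)^{k-d}$ for $1\le k\le d$. Then $a_k\le1$ and $a_{k+1}-a_k\ge\max(a_1,8\chi a_k)$. Define
\[
G_\Lambda(y)=(1+a_{|\Lambda|})\|P_\Lambda y\|^2 .
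\]
Since $\|y\|^2=G_\emptyset(y)\le G(y)\le2\|y\|^2$, part (i) holds.

Let $\Lambda$ attain the maximum at $y$, and put $k=|\Lambda|$ and $w=P_\Lambda y$. We have $\nabla G_\Lambda(y)=2(1+a_k)Aw$, and $(Aw)_j=0$ for $j\in\Lambda$. So we need only consider $i\notin\Lambda$. The inequality $G_\Lambda(y)\ge G_{\Lambda\cup\{i\}}(y)$ gives
\[
\tfrac12(a_{k+1}-a_k)\|w\|^2\le\|w\|^2-\|P_{\Lambda\cup\{i\}}w\|^2
=\sup_{0\ne z\in E_{\Lambda\cup\{i\}}}\frac{(z^\top Aw)^2}{\|z\|^2}\le(Aw)_i^2 .
\]
The inequality $G_\Lambda(y)\ge G_\emptyset(y)$ gives $\|y-w\|^2\le a_k\|w\|^2$. Therefore
\[
(A(y-w))_i^2\le\chi a_k\|w\|^2\le\tfrac14(Aw)_i^2 .
\]
Thus $(Ay)_i$ has the sign of $(Aw)_i$, and $(Ay)_i^2\ge(Aw)_i^2/4\ge a_1\|w\|^2/8\ge a_1|y|^2/16$.
\end{proof}

\begin{lemma}\label{lem:stability}
Let $z$ satisfy (R1), and put $I=I(z)$. There are a constant $C$ and an open ball $O$ centred at $z$, on which $q_j\ge c$ for $j\notin I$, with the following property. Let $\eps\ge0$, let $\phi$ be a fluid path, and let $\psi$ be a Lipschitz path. Suppose that both stay in $O$ during $[s,t]$ and that, almost everywhere on $[s,t]$,
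\begin{align*}
&\dot\psi_j=b_j(\psi)&&\text{for }j\notin I,\\
&|\dot\psi_i|\le1,\ \text{ and }\ \dot\psi_i=-\sgn g_i(\psi)\text{ if }|g_i(\psi)|>\eps&&\text{for }i\in I.
\end{align*}
Then $|\psi(t)-\phi(t)|\le Ce^{C(t-s)}\{|\psi(s)-\phi(s)|+\eps\}$.
\end{lemma}

\begin{proof}
Form $A$ by adding a large constant to the diagonal entries $H_{jj}(z)$ with $j\notin I$. By the Schur complement criterion, $A$ is positive definite. Its rows indexed by $I$ are those of $H(z)$. Take $G$ and $c_A$ from Lemma~\ref{lem:gauge}. Choose $O$ so small that on $O$ we have $\|H-H(z)\|\le c_A/2$, $q_j\ge c$ for $j\notin I$, and $q_i=|g_i|$ for $i\in I$.

Put $y=\psi-\phi$. At almost every time, $y$ and $G(y)$ are differentiable. If $\Lambda$ attains the maximum at such a time, then $G(y)-G_\Lambda(y)\ge0$ has a zero there. Hence
\[
\frac{d}{dt}G(y)=\sum_i\partial_iG_\Lambda(y)\,\dot y_i .
\]
The terms with index outside $I$ are at most $C|y|^2$, because the corresponding $b_j$ are Lipschitz on $O$.

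Suppose $|y|>2\eps/c_A$, and let $i\in I$ satisfy $\partial_iG_\Lambda(y)>0$. Then
\[
g_i(\psi)-g_i(\phi)\ge(Ay)_i-c_A|y|/2\ge c_A|y|/2>\eps .
\]
Either $g_i(\phi)<0$, in which case $\dot\phi_i=1$, or $g_i(\psi)>\eps$, in which case $\dot\psi_i=-1$. In both cases $\dot y_i\le0$. The case $\partial_iG_\Lambda(y)<0$ is symmetric. So $\frac d{dt}G(y)\le CG(y)$ almost everywhere on $\{|y|>2\eps/c_A\}$. Now apply Gr\"onwall's inequality to $\max\{G(y),C'\eps^2\}$ with $C'$ large.
\end{proof}

Since $g_i=0$ wherever $q_i=0$, every fluid path satisfies, almost everywhere,
\begin{equation}\label{eq:energy}
\frac d{dt}K(\phi)=-\sum_{i:\,q_i(\phi)>0}\frac{g_i(\phi)^2}{q_i(\phi)}\le-\frac{|g(\phi)|^2}{\max_iq_i(\phi)},
\end{equation}
with the convention $0/0=0$.

\subsection{Proof of Theorem~\ref{thm:fluid}}

We work on the event that Lemma~\ref{lem:rates}(i) holds for all balls.

(i) Let $\mathcal K$ be the compact set of paths $\psi\in C([0,T],\R^d)$ that have $1$-Lipschitz coordinates and satisfy $|\psi(0)-x|\le1$. On $\mathcal K$, define
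\[
\mathcal R(\psi)=|\psi(0)-x|+\max_i\sup_{t\le T}\Big|\int_0^t\{q_i(\psi)\dot\psi_i+g_i(\psi)\}\,ds\Big| .
\]
Uniform convergence in $\mathcal K$ implies weak-$*$ convergence of the derivatives in $L^\infty$. The integrals then converge for each $t$, and uniformly in $t$ because they are equi-Lipschitz. Thus $\mathcal R$ is continuous. Its zeros are the solutions of the inclusion on $[0,T]$ that start at $x$.

On $\{|X_0-x|\le1\}$, we have $X\in\mathcal K$ and $\langle M_i\rangle_T\le Cn$. Divide \eqref{eq:M} by $n$, and use Doob's inequality and Lemma~\ref{lem:rates}(i). This shows that $\mathcal R(X)\to0$ in $\Prob_n$-probability. By compactness, $\mathcal R$ has a zero, and it is bounded away from zero outside any open neighbourhood of its zero set. So the distance from $X$ to that set tends to zero. Since solutions on $[0,T]$ exist from every point, each of them extends to $[0,\infty)$ by concatenation.

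(ii) It suffices to show that two fluid paths from a regular point $z$ agree for a positive time. Under (R1), this is Lemma~\ref{lem:stability} with $\eps=0$. Under (R2), $z$ is a strict local minimum of $K$, so \eqref{eq:energy} forces both paths to be constant.

(iii) Shift time so that $t=0$. Under (R2), the path is constant and the solution of \eqref{eq:QP} is $0$. Under (R1), the coordinates outside $I=I(z)$ are fixed by the constraint, and the objective is strictly convex in the others. So there is a unique minimizer $w$. For $i\in I$, optimality gives $w_i=-\sgn(H(z)w)_i$ whenever $(H(z)w)_i\neq0$.

Define $\psi$ by $\psi(0)=z$, $\dot\psi_i=w_i$ for $i\in I$, and $\dot\psi_j=b_j(\psi)$ for $j\notin I$. Then
\[
\psi(s)=z+sw+O(s^2),\qquad g_i(\psi(s))=s(H(z)w)_i+O(s^2)\quad(i\in I).
\]
Hence, for small $h$, Lemma~\ref{lem:stability} applies on $[0,h]$ with $\eps=Ch^2$. It gives $\phi(h)=z+hw+O(h^2)$. \qed

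\subsection{Proof of Proposition~\ref{prop:path}}
\label{app:path}

(i) In each case all points are regular. The function $K$ is strictly convex with minimizer $x_0$, so its sublevel sets are compact. By \eqref{eq:energy}, $\phi$ is bounded and $\frac d{dt}K(\phi)\le-c|g(\phi)|^2$. Hence $K(\phi(t))\downarrow K(x_0)$, and so $\phi(t)\to x_0$.

(ii) Here $q(x_0)=0$. Near $x_0$ we therefore have $q_i(y)\le C|y-x_0|$. We also have $|g(y)|\ge c|y-x_0|$ and $K(y)-K(x_0)\asymp|y-x_0|^2$. By \eqref{eq:energy},
\[
\frac d{dt}\sqrt{K(\phi)-K(x_0)}\le-c
\]
while $\phi$ is near $x_0$ and different from it. This gives $\tau<\infty$, and it gives the lower bound for $t$ near $\tau$. Compactness extends the bound to $[0,\tau]$. The path is constant after $\tau$ because $x_0$ satisfies (R2).

(iii) Let $y$ and $y'$ lie within a small distance $r$ of $x_0$. The identity
\[
b_i(y)-b_i(y')=-\frac{g_i(y)-g_i(y')}{q_i(y)}+g_i(y')\frac{q_i(y)-q_i(y')}{q_i(y)q_i(y')}
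\]
shows that
\begin{equation}\label{eq:linear}
b(y)-b(y')=-B(y-y')+O(r|y-y'|).
\end{equation}
Let $\theta_1$ be the smallest eigenvalue of $B$, and put $\langle y,z\rangle_Q=y^\top Qz$. For small $r$, it follows that
\begin{equation}\label{eq:contract}
2\langle y-y',b(y)-b(y')\rangle_Q\le-\tfrac32\theta_1|y-y'|_Q^2 .
\end{equation}
Thus $y(t)=\phi(t)-x_0$ decays at least exponentially. It decays at most exponentially, since $|\dot y|\le C|y|$ and $y(0)\ne0$. So $\theta=\sup\{a:e^{at}y(t)\text{ is bounded}\}$ is positive and finite.

By \eqref{eq:linear}, the coordinates of $y$ in an eigenbasis of $B$ satisfy $\dot y_k=-\theta_ky_k+O(e^{-3\theta t/2})$. If $\theta_k<3\theta/2$, this gives $y_k=c_ke^{-\theta_kt}+O(e^{-3\theta t/2})$ for some real $c_k$. Otherwise it gives $y_k=O((1+t)e^{-3\theta t/2})$. By the definition of $\theta$, we have $c_k=0$ whenever $\theta_k<\theta$, and $c_k\ne0$ for some $k$ with $\theta_k=\theta$. This proves the claim. \qed

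\section{Rates of convergence}
\label{app:rate}

In the remaining appendices, $x$ is admissible. Fix a ball $\mathsf B$ containing all points within distance $3$ of the range of $\phi$. For ZZ and ZZ-CV, let it also contain all points within distance $\sqrt d(\tau+1)+3$ of $x$.

For any $\eta>0$ and all large $n$, there is an event of probability at least $1-\eta$ on which the bounds of Lemma~\ref{lem:rates} hold with deterministic constants. We may also arrange that, on this event, the errors tending to zero in that lemma and in Assumption~\ref{ass:bvm} are bounded by a deterministic null sequence. It therefore suffices to argue for an arbitrary deterministic sequence of data sets and reference points satisfying these bounds. We do so, and we write $\xi_t=\sqrt n(X_t-\hat x_n)$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:lyap}
Let $r_n\ge\eps_n$ and $r_n\to0$. The following statements hold uniformly over initial states with $|X_0-\hat x_n|\le r_n$.
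\begin{enumerate}
\item[(i)] For every $k$ there is $C_k$ such that $\Prob_n(\sup_{t\le n^k}|X_t-\hat x_n|>C_kr_n)\to0$.
\item[(ii)] For ZZ and ZZ-CV there is $R$ such that $\sigma_R=\inf\{t:|\xi_t|\le R\}$ satisfies $\Prob_n(\sigma_R>t)\le Cr_n(1+1/t)$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $r_0>0$ and work on the ball $\{y:|y-\hat x_n|\le r_0\}$. There we have $U_n(y)-U_n(\hat x_n)\asymp|\xi|^2$ and $n|g^n(y)|^2\ge c|\xi|^2$. Put $\rho_i=q_i^n+n^{-1/2}$ and
\[
F(y,v)=U_n(y)-U_n(\hat x_n)+\sum_i\frac{v_ig_i^n(y)}{\rho_i(y)} .
\]
Each term of the last sum lies in $[-1,1]$. Its derivative along the path is at most $C/\rho_i$ in absolute value, because $g_i^n$ and $\rho_i$ are $L$-Lipschitz and $|g_i^n|\le\rho_i$. A switch of $v_i$ changes $F$ by $j_i=-2v_ig_i^n/\rho_i\in[-2,2]$. By \eqref{eq:rates},
\[
nv_ig_i^n+\lambda_i^nj_i=\frac{\sqrt n\,v_ig_i^n-n(g_i^n)^2}{\rho_i}\le\frac{1-n(g_i^n)^2}{2\rho_i},\qquad
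\lambda_i^nj_i^2\le\frac{4n(g_i^n)^2}{\rho_i}.
\]
Using $e^a-1\le a+a^2$ for $|a|\le1$, we obtain
\[
\Lc F\le\Sigma,\qquad \Lc e^{F/16}\le\tfrac1{16}e^{F/16}\,\Sigma,\qquad\text{where }\ \Sigma=\sum_i\frac{C-n(g_i^n)^2/4}{\rho_i}.
\]
For ZZ and ZZ-CV, Lemma~\ref{lem:rates} gives $n^{-1/2}\le\rho_i\le Cn^{-1/2}(1+|\xi|)$, so $\Sigma\le\sqrt n(C-c|\xi|)$. For ZZ-SS, we have $\rho_i\asymp1$ if $r_0$ is small, so $\Sigma\le C-c|\xi|^2$.

In all cases, $\Lc e^{F/16}\le C\sqrt n$. By optional stopping and Markov's inequality, the probability in (i) is at most
\[
C\big(e^{Cnr_n^2}+n^{k+1/2}\big)e^{-cC_k^2nr_n^2}.
\]
Since $nr_n^2\ge\log n$, this tends to zero if $C_k$ is large.

For (ii), put $\bar F=\sqrt{F+d+1}$, so that $\bar F\asymp1+|\xi|$. By concavity, $\Lc\bar F\le\Lc F/(2\bar F)\le-c\sqrt n$ when $|\xi|\ge R$, provided $R$ is large. Let $\sigma'$ be the exit time from the ball. Optional stopping gives $\E_n[\sigma_R\wedge\sigma']\le Cr_n$ and $\Prob_n(\sigma'<\sigma_R)\le Cr_n/r_0$. Markov's inequality completes the proof.
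\end{proof}

\begin{lemma}\label{lem:corrector}
Consider ZZ-SS or ZZ-CV with $m<\infty$, and let $n^{-1/4}\le\omega\le1$. Let $\sigma$ be a stopping time up to which $|X_t-\phi(t)|\le1$, $\min_iq_i(X_t)\ge2\omega$ and $\min_iq_i(\phi(t))>0$. For $t\le\sigma$, put
\[
\tilde X_{t,i}=X_{t,i}+\frac{V_{t,i}}{nq_i^n(X_t)},\qquad\Delta_t=\tilde X_t-\phi(t).
\]
Then, for large $n$ and up to time $\sigma$, we have $|\tilde X-X|\le C/(n\omega)$ and
\begin{equation}\label{eq:decomp}
d\tilde X_t=\{b^n(X_t)+O(n^{-1}\omega^{-2})\}\,dt+d\tilde M_t,\qquad
d\langle\tilde M_i\rangle_t=\frac{2\{1-V_{t,i}b_i^n(X_t)\}}{nq_i^n(X_t)}\,dt .
\end{equation}
Here the $\tilde M_i$ are orthogonal martingales with jumps bounded by $2/(n\omega)$. Moreover, for any fixed inner product and any $\gamma>0$,
\begin{equation}\label{eq:square}
d|\Delta_t|^2\le\Big\{2\langle\Delta_t,b(\tilde X_t)-b(\phi(t))\rangle+\gamma|\Delta_t|^2+\frac{C_\gamma}{n\omega^2}\Big\}dt+d(\text{martingale}).
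\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rates}, $q_i^n(X_t)\ge\omega$ and $q_i(\tilde X_t)\ge\omega$ for large $n$. Equation \eqref{eq:decomp} follows from \eqref{eq:M} and the product rule, with $d\tilde M_i=dM_i/(nq_i^n(X))$. For $p,p'>0$ and $|a'|\le p'$,
\begin{equation}\label{eq:ratio}
|a/p-a'/p'|\le(|a-a'|+|p-p'|)/p .
\end{equation}
Hence the drift in \eqref{eq:decomp} equals $b(\tilde X_t)+O(n^{-1/2}\omega^{-1})$. It\^o's formula and Young's inequality now give \eqref{eq:square}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\emph{Canonical Zig-Zag.} The map $t\mapsto g_i^n(X_t)$ is $\ell$-Lipschitz on $[0,\tau+1]$, where $\ell=L\sqrt d$. Suppose that $g_i^n(X_{j\eps_n})\ge(2\ell+1)\eps_n$ for an integer $0\le j\le\tau/\eps_n$. Then $g_i^n(X_t)\ge\eps_n$ throughout $[j\eps_n,(j+2)\eps_n]$. On this interval, $V_i$ cannot leave $-1$, and it leaves $+1$ at rate at least $n\eps_n$. So $V_i=-1$ on the whole second half of the interval, except with conditional probability at most $e^{-n\eps_n^2}=1/n$. The opposite sign is symmetric.

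Take a union bound over $i$ and the $O(\sqrt n)$ values of $j$, and use $|g^n-g|\le Cn^{-1/2}$. With probability tending to one,
\begin{equation}\label{eq:sign}
V_{t,i}=-\sgn g_i(X_t)\quad\text{whenever }\eps_n\le t\le\tau\text{ and }|g_i(X_t)|>C\eps_n .
\end{equation}

Every point of $\phi([0,\tau])$ satisfies (R1). Indeed, a point satisfying (R2) absorbs the path and must be $x_0$, and $x_0$ satisfies (R1) because $q_i=|g_i|$. By compactness, we can split $[0,\tau]$ into finitely many intervals, on each of which $\phi$ lies in a compact subset of one ball from Lemma~\ref{lem:stability}.

Suppose \eqref{eq:sign} holds and $n$ is large. From time $\eps_n$ on, and while it remains in the relevant ball, $\psi=X$ satisfies the hypotheses of that lemma with $\eps=C\eps_n$. For $j\notin I$, this uses $|g_j|\ge c$ on the ball. The error at time $\eps_n$ is at most $2\sqrt d\,\eps_n$. Apply the lemma on the successive intervals. The error remains $O(\eps_n)$, which also prevents $X$ from leaving the current ball. Hence $\sup_{t\le\tau}|X_t-\phi(t)|\le C\eps_n$. Lemma~\ref{lem:lyap}(i), applied at time $\tau$, covers $[\tau,n^k]$.

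\medskip
\emph{Vanilla subsampling.} Fix a small $r>0$ and let $\sigma=\inf\{t:|X_t-\phi(t)|\ge r\}$. Lemma~\ref{lem:corrector} applies with a constant $\omega$. Use the inner product $\langle\cdot,\cdot\rangle_Q$ and $\gamma=\theta_1/2$. By \eqref{eq:contract}, there is $T_0$ such that the drift in \eqref{eq:square} is at most $\beta(t)|\Delta_t|_Q^2+C/n$, where $\beta=C$ on $[0,T_0]$ and $\beta=-\theta_1$ afterwards. With $\Gamma(t)=\int_0^t\beta$, the process
\[
e^{-\Gamma(t)}|\Delta_t|_Q^2-\frac Cn\int_0^te^{-\Gamma(s)}\,ds,
\]
stopped at $\sigma$, is a supermartingale. This remains true if $\beta$ is replaced by its positive part, which makes $\Gamma$ bounded. These two facts give, respectively,
\begin{equation}\label{eq:L2}
\sup_{t\ge0}\E_n[|\Delta_t|^2;\,t<\sigma]\le\frac Cn,\qquad
\Prob_n\Big(\sup_{t\le T\wedge\sigma}|\Delta_t|^2\ge a\Big)\le\frac{C(1+T)}{na}.
\end{equation}
Take $T=(\log n)/\theta$. Then $\Prob_n(\sigma\le T)\to0$, and $\sup_{t\le T}|X_t-\phi(t)|=O_\Prob(\eps_n)$. For $t\ge T$, we have $|\phi(t)-x_0|\le C/n$. By the first bound in \eqref{eq:L2}, $|X_T-\hat x_n|\le\eps_n$ with probability tending to one. Lemma~\ref{lem:lyap}(i) covers $[T,n^k]$.

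\medskip
\emph{Control variates.} By Theorem~\ref{thm:fluid} and dominated convergence, $\sup_{t\le\tau}|X_t-\phi(t)|\to0$ in $\Prob$-probability. This supremum is therefore bounded by a deterministic null sequence $\delta_n\ge\eps_n$ with probability tending to one. Lemma~\ref{lem:lyap}(i) covers the later times.

Now assume \eqref{eq:ND}. By Proposition~\ref{prop:path}(ii), $q_i(\phi(t))\ge c_1(\tau-t)$ for some $c_1>0$. Put $h=n^{-\kappa}$, with $\kappa\le1/8$ to be chosen. For a small $c_2>0$, let
\[
\sigma=\inf\{t:|X_t-\phi(t)|\ge c_2h\}\wedge(\tau-h).
\]
Lemma~\ref{lem:corrector} applies with $\omega=c_1h/4$. By \eqref{eq:ratio}, the drift in \eqref{eq:square} with $\gamma=1$ is at most
\[
\frac{C_1|\Delta_t|^2}{\tau-t}+\frac{C}{nh^2},
\]
where $C_1$ depends only on $g$, $q$ and $\phi$. Consequently $\E_n[(\tau-\sigma)^{C_1}|\Delta_\sigma|^2]\le C/(nh^2)$. On $\{\sigma<\tau-h\}$ we have $|\Delta_\sigma|\ge c_2h/2$. Hence
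\[
\Prob_n(\sigma<\tau-h)\le Cn^{-1}h^{-C_1-4},
\]
which tends to zero for $\kappa=1/(C_1+8)$. On the complementary event, the error is at most $c_2h$ up to time $\tau-h$, and $|X_{\tau-h}-\hat x_n|\le Ch$. After that time $|\phi-x_0|\le\sqrt d\,h$, and Lemma~\ref{lem:lyap}(i) applies with $r_n=Ch$.

\medskip
\emph{The lower bound.} Let $a>0$, and cut $[\tau,\tau+1]$ into blocks of length $3a\eps_n$. For large $n$ there are at least $n^{1/3}$ of them. Suppose a block begins with $|X-x_0|<a\eps_n$. If it contains no switch, it ends with $|X-x_0|\ge a\eps_n$.

Since $|q^n(x_0)|=O(n^{-1/2})$, the total switching rate during this block is at most $Cna\eps_n$ for large $n$, where $C$ depends only on $L$ and $d$. So the conditional probability of no switch is at least $n^{-3Ca^2}\ge n^{-1/4}$, if $a$ is small. The probability that $|X-x_0|<a\eps_n$ throughout $[\tau,\tau+1]$ is thus at most $(1-n^{-1/4})^{n^{1/3}}$, which tends to zero. \qed

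\section{Cutoff}

\subsection{Proof of Theorem~\ref{thm:ballistic}}
\label{app:ballistic}

We use the following case of \cite[Theorem~1]{BRZ}. Suppose a Zig-Zag process has continuous rates satisfying $\lambda_i(\xi,v)-\lambda_i(\xi,v^{(i)})=v_i(H_0\xi)_i$. Then, from every initial state, its law converges in total variation to $\mu=\N(0,H_0^{-1})\otimes\Unif\{-1,1\}^d$.

\begin{lemma}\label{lem:local}
Consider ZZ or ZZ-CV, and let $R<\infty$ and $T_n\to\infty$. Uniformly over initial states with $|\xi_0|\le R$,
\[
\|\Prob_n(Z_{T_n/\sqrt n}\in\cdot)-\mu_n\|_\TV\to0 .
\]
\end{lemma}

\begin{proof}
The process $(\xi_{t/\sqrt n},V_{t/\sqrt n})$ is a Zig-Zag process with rates $\frac12(\bar q_i^n+v_i\bar g_i^n)$, where $\bar q^n(\xi)=\sqrt n\,q^n(\hat x_n+\xi/\sqrt n)$ and $\bar g^n$ is defined likewise. By Lemma~\ref{lem:rates}, $\bar g^n(\xi)\to H_0\xi$ locally uniformly. Also, the $\bar q_i^n$ are bounded at $0$ and are $L$-Lipschitz on balls that exhaust $\R^d$.

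Take any subsequence and any initial states $(\xi^n,v^n)$ with $|\xi^n|\le R$. By the Arzel\`a--Ascoli theorem, there is a further subsequence along which $\bar q^n\to\bar q$ locally uniformly, $\xi^n\to\xi^\infty$ and $v^n=v^\infty$. The rates $\frac12\{\bar q_i(\xi)+v_i(H_0\xi)_i\}$ are nonnegative and satisfy the hypotheses of the quoted theorem. Given $\eta>0$, choose $T$ such that the process with these rates, started at $(\xi^\infty,v^\infty)$, is within $\eta$ of $\mu$ at time $T$.

Couple this process with the $n$th one so that each coordinate switches in both at the smaller of the two rates. Until the velocities first differ, the positions differ by the constant $\xi^n-\xi^\infty$. Up to time $T$, both positions stay in a fixed compact set, so the rate of decoupling tends to zero uniformly. The $n$th law at time $T$ is therefore within $\eta+o(1)$ of the translate of $\mu$ by $\xi^n-\xi^\infty$.

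This translate converges to $\mu$ in total variation. By Assumption~\ref{ass:bvm}, so does the rescaled $\mu_n$. The distance to $\mu_n$ is nonincreasing in time, and $\eta$ is arbitrary, so the lemma follows.
\end{proof}

We now prove the theorem. Put $r_n=\sqrt{s_n}\,\delta_n$. By Theorem~\ref{thm:rate}, $|X_\tau-\hat x_n|\le r_n$ with probability tending to one. By Lemma~\ref{lem:lyap}(ii), the process then enters $\{|\xi|\le R\}$ within a further time $s_n\delta_n/2$, except with probability $O(r_n+s_n^{-1/2})$. At least $s_n\delta_n/2$ units of time remain, and $\sqrt n\,s_n\delta_n\to\infty$. The strong Markov property and Lemma~\ref{lem:local} give $\mathsf D_n(\tau+s_n\delta_n)\to0$.

At time $\tau-s_n\delta_n$, Proposition~\ref{prop:path}(ii) and Theorem~\ref{thm:rate} give $|X-\hat x_n|\ge cs_n\delta_n$ with probability tending to one. By Assumption~\ref{ass:bvm}, the posterior mass of this region tends to zero. Hence $\mathsf D_n(\tau-s_n\delta_n)\to1$. \qed

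\subsection{Proof of Theorem~\ref{thm:diffusive}}
\label{app:diffusive}

We first find the weak limit of the position, and then strengthen the convergence by a short-time smoothing estimate. The dynamics in the next proof are those of the Ornstein--Uhlenbeck limit in \cite[Theorem~4.3]{ABR}.

\begin{lemma}\label{lem:weak}
For each $s\in\R$, the law of $\xi_{t_n+s}$ converges weakly to $\nu_s=\N(e^{-\theta s}u,H_0^{-1})$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the stopping time in \eqref{eq:L2}, and fix $a>|s|$. Consider the interval $[t_n-a,t_n+s]$. With probability tending to one, $\sigma>t_n+s$ and $|X-x_0|\le n^{-1/4}$ on this interval. On that event, since $g^n(\hat x_n)=0$, we have uniformly
\[
\sqrt n\,b^n(X_t)=-B\xi_t+o(1)|\xi_t|,\qquad n\frac{d\langle\tilde M_i\rangle_t}{dt}=\frac2{q_i(x_0)}+o(1).
\]
By \eqref{eq:L2} and Proposition~\ref{prop:path}(iii), the integral of $|\xi_t|$ over the interval is bounded in probability. Variation of constants in \eqref{eq:decomp} therefore gives
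\begin{equation}\label{eq:voc}
\xi_{t_n+s}=e^{-B(a+s)}\xi_{t_n-a}+\sqrt n\int_{t_n-a}^{t_n+s}e^{-B(t_n+s-t)}\,d\tilde M_{t\wedge\sigma}+o_\Prob(1).
\end{equation}
The stochastic integral has jumps of size $O(n^{-1/2})$. Its predictable quadratic variation converges in probability to a deterministic function of time. By the martingale central limit theorem \cite[Chapter~7, Theorem~1.4]{EK}, it converges to a centred Gaussian vector with covariance
\[
\int_0^{a+s}e^{-Bt}\,2Q^{-1}e^{-B^\top t}\,dt .
\]
As $a\to\infty$, this tends to $H_0^{-1}$, because $BH_0^{-1}+H_0^{-1}B^\top=2Q^{-1}$.

Next, $\sqrt n(\phi(t_n-a)-x_0)\to e^{\theta a}u$, and $\sqrt n|\hat x_n-x_0|\le C$. So \eqref{eq:L2} gives
\[
\limsup_n\E_n\big[|\xi_{t_n-a}-e^{\theta a}u|^2;\,t_n-a<\sigma\big]\le C,
\]
with $C$ independent of $a$. Since $Bu=\theta u$, the first term on the right of \eqref{eq:voc} equals $e^{-\theta s}u$ plus an error whose limiting second moment on this event is at most $Ce^{-2\theta_1(a+s)}$. Let $n\to\infty$ and then $a\to\infty$.
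\end{proof}

\begin{lemma}\label{lem:smooth}
There is $h_0>0$ such that, for all $R<\infty$ and $0<h\le h_0$,
\[
\limsup_n\sup_{|\xi_0|\le R,\,V_0}\big\|\Prob_n((\xi_h,V_h)\in\cdot)-\N(\xi_0,2hQ^{-1})\otimes\Unif\{-1,1\}^d\big\|_\TV\le C(1+R)\sqrt h .
\]
\end{lemma}

\begin{proof}
Let $\mathbb Q_n$ be the law of the process from the same initial state whose coordinates switch independently at the constant rates $\alpha_i=nq_i^n(\hat x_n)/2$. If $h_0$ is small, both processes stay until time $h_0$ in a ball on which $\lambda_i^n\ge cn$ and $|\lambda_i^n-\alpha_i|\le L\sqrt n|\xi|$.

Under $\mathbb Q_n$, the product $V_{t,i}V_{t',i}$ has mean $e^{-2\alpha_i|t-t'|}$. Hence the mean of $|\xi_t-\xi_0|^2$ is at most $nt\sum_i\alpha_i^{-1}\le Ct$. By the likelihood ratio formula for point processes, the relative entropy of $\mathbb Q_n$ with respect to $\Prob_n$ on $[0,h]$ is
\[
\E_{\mathbb Q_n}\int_0^h\sum_i\Big(\alpha_i\log\frac{\alpha_i}{\lambda_i^n}-\alpha_i+\lambda_i^n\Big)dt
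\le\E_{\mathbb Q_n}\int_0^h\sum_i\frac{(\alpha_i-\lambda_i^n)^2}{\lambda_i^n}\,dt\le C(1+R^2)h .
\]
By Pinsker's inequality, it remains to find the limit under $\mathbb Q_n$.

Given that coordinate $i$ switches $k\ge1$ times, its displacement in $\xi$ is $\sqrt n\,hV_{0,i}(2\beta_k-1)$, where $\beta_k$ has the Beta$(\lceil(k+1)/2\rceil,\lfloor(k+1)/2\rfloor)$ law. By Stirling's formula and Scheff\'e's lemma, $\sqrt k(2\beta_k-1)$ converges to $\N(0,1)$ in total variation. The number $k$ is Poisson with mean $\alpha_ih\sim nq_i(x_0)h/2$. So its ratio to the mean tends to one, and its parity becomes uniform. The displacement and the final velocity therefore converge in total variation to $\N(0,2h/q_i(x_0))\otimes\Unif\{-1,1\}$. The coordinates are independent, which completes the proof.
\end{proof}

We now prove the theorem. By Lemma~\ref{lem:weak} and Scheff\'e's lemma, the convolution of the law of $\xi_{t_n+s-h}$ with $\N(0,2hQ^{-1})$ converges in total variation to $\nu_{s,h}=\nu_{s-h}*\N(0,2hQ^{-1})$. The Markov property and Lemma~\ref{lem:smooth} give
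\[
\limsup_n\big\|\Prob_n((\xi_{t_n+s},V_{t_n+s})\in\cdot)-\nu_{s,h}\otimes\Unif\{-1,1\}^d\big\|_\TV\le C(1+R)\sqrt h+\nu_{s-h}(|\xi|\ge R).
\]
Let $h\to0$ and then $R\to\infty$. The law of $(\xi_{t_n+s},V_{t_n+s})$ thus converges in total variation to $\nu_s\otimes\Unif\{-1,1\}^d$. By Assumption~\ref{ass:bvm},
\[
\mathsf D_n(t_n+s)\to\|\N(e^{-\theta s}u,H_0^{-1})-\N(0,H_0^{-1})\|_\TV ,
\]
which is the stated expression. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}
\label{app:cost}

By \eqref{eq:rates}, the compensator of the number of switches on $[0,T]$ is
\[
\frac n2\int_0^T\sum_iq_i^n(X_t)\,dt+\frac12\{U_n(X_T)-U_n(x)\}.
\]
For ZZ-CV with $T=\tau$, and for ZZ-SS with $T=t_n$, this has the claimed asymptotics by Lemma~\ref{lem:rates} and Theorem~\ref{thm:rate}. For ZZ, on the event \eqref{eq:sign}, the total rate is $O(n)$ before time $\eps_n$ and $O(n\eps_n)$ on $[\eps_n,\tau]$. The compensator is then $O(\sqrt{n\log n})$.

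Finally, suppose the compensator is $O_\Prob(a_n)$. Stop the process when the compensator reaches a large multiple of $a_n$, and apply Chebyshev's inequality. This shows that the count differs from its compensator by $O_\Prob(\sqrt{a_n})$. \qed

\end{document}
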